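# Sparse Gaussian Mixture Detection via Quantization: A Short Proof by Coupling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider testing pure Gaussian noise against a sparse Gaussian mixture from quantized samples. Ligo, Moustakides and Veeravalli showed that a test with slowly many quantizer levels is consistent throughout the interior of the detectable region. We give a short, self-contained proof of their theorem under the same hypotheses. Both hypotheses are generated from one noise sample, and only the signal-bearing samples whose noise lies in a window of unit length are counted. A single high-probability event then rules out both kinds of error. The proof needs no moments of the test statistic under the alternative, no Gaussian tail asymptotics, and no uniformity argument over quantizer levels.**

***Index Terms*—Detection theory, sparse mixture, quantization, adaptive testing, coupling**

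## I. Introduction

Suppose that a vanishing fraction of $n$ standard Gaussian samples may have been shifted by an unknown positive amount. Two facts are known about detecting such a shift:

1) A sharp boundary, in terms of sparsity and signal strength, separates detectable signals from undetectable ones [1], [2].
2) The boundary can be reached without knowing either parameter [2], [3], even from a coarse histogram of the data [4].

The histogram result is the main theorem of Ligo, Moustakides and Veeravalli [4]. Their test counts the samples above each quantizer level and declares a signal when some count is too large. Its false alarm probability is easy to bound. Nearly all the work in [4] concerns the miss probability.

Our contribution is a proof in which the false alarm analysis also does most of that work. Adding a positive signal to a noise sample cannot lower any count. If the noise alone keeps a count within one threshold of its null mean, then moving two thresholds' worth of samples across that level forces a detection. One interval of noise values supplies enough such samples. The results are stated in Sec. III and compared with earlier arguments in Sec. III-A. The Appendix contains the complete proofs.

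## II. Problem Formulation

The samples are i.i.d. under each of the hypotheses

$$
\begin{aligned}
\mathsf H_{0,n}:&\ X_1,\dots,X_n\sim\mathcal N(0,1),\\
\mathsf H_{1,n}:&\ X_1,\dots,X_n\sim(1-\epsilon_n)\mathcal N(0,1)+\epsilon_n\mathcal N(\mu_n,1).
\end{aligned}\tag{1}
$$

Write $\lambda_n=\sqrt{2\log n}$, with the natural logarithm, and take $\epsilon_n=n^{-\beta}$ and $\mu_n=\sqrt r\,\lambda_n$, where $\frac12<\beta<1$ and $r>0$. Let $\varphi$ and $Q$ be the density and the upper tail of $\mathcal N(0,1)$. Fix a sequence $\mathcal G_n\to\infty$ with $\mathcal G_n=o(n^\rho)$ for every $\rho>0$.

A *level* is a number $c\in(0,1]$. Its statistic and threshold are

$$
S_n^c(X)=\#\{k:X_k>\sqrt c\,\lambda_n\}-nQ(\sqrt c\,\lambda_n),\qquad
\tau_n^c=\sqrt{n\,\mathcal G_n\,Q(\sqrt c\,\lambda_n)}.\tag{2}
$$

Given levels $c_{1,n}<\dots<c_{M_n,n}$, the test of [4] is

$$
\delta_n(X)=\begin{cases}1&\text{if }S_n^{c_{i,n}}(X)\ge\tau_n^{c_{i,n}}\text{ for some }1\le i\le M_n,\\0&\text{otherwise.}\end{cases}\tag{3}
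$$

We write $\mathsf P_{\rm FA}(n)$ for the probability of $\delta_n=1$ under $\mathsf H_{0,n}$, and $\mathsf P_{\rm MD}(n)$ for the probability of $\delta_n=0$ under $\mathsf H_{1,n}$. The test is *consistent* if both tend to zero.

## III. Main Results

The following classical result identifies the region to be covered. Our proofs use only the formula (4), and neither assertion of the theorem.

**Theorem 1** ([1], [2]). *Let*

$$
r_{\rm crit}(\beta)=\begin{cases}\beta-\frac12,&\frac12<\beta<\frac34,\\[2pt] (1-\sqrt{1-\beta})^2,&\frac34\le\beta<1.\end{cases}\tag{4}
$$

*Consistent tests for (1) exist if $r>r_{\rm crit}(\beta)$, and do not exist if $r<r_{\rm crit}(\beta)$.*

All of our probabilistic reasoning is in the next lemma, which concerns a single sample size.

**Lemma 1.** *Let $\mathcal G_n\ge1$. Suppose that some level $c$ of the test (3) and some number $w\ge1$ satisfy*

$$
w\le\sqrt c\,\lambda_n<w-1+\mu_n,\tag{5}
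$$

$$
n\epsilon_n\varphi(w)\ge4\,\mathcal G_n\,n^{(1-c)/2}.\tag{6}
$$

*Then*

$$
\mathsf P_{\rm FA}(n)+\mathsf P_{\rm MD}(n)\le\frac{M_n+1}{\mathcal G_n}.\tag{7}
$$

*Proof:* See the Appendix. ∎

Condition (5) says that the signal carries the whole window $[w-1,w]$ across the quantizer level. Condition (6) says that the window holds enough signal-bearing samples. Choosing $c$ and $w$ gives the main theorem of [4], with an explicit error bound.

**Theorem 2** (cf. [4, Thm. 2]). *Let $M_n\to\infty$ with $M_n=o(\mathcal G_n)$. Let*

$$\tfrac12=\beta_{0,n}<\beta_{1,n}<\dots<\beta_{M_n,n}=\tfrac34,\qquad \max_{1\le i\le M_n}(\beta_{i,n}-\beta_{i-1,n})\to0,$$

*and set $c_{i,n}=4(\beta_{i,n}-\frac12)$. For every $\beta\in(\frac12,1)$ and $r>r_{\rm crit}(\beta)$, the test (3) satisfies (7) for all large $n$. In particular, it is consistent on the interior of the detectable region.*

*Proof:* See the Appendix. ∎

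Conditions (5) and (6) remain true when $\mu_n$ or $\epsilon_n$ increases. The conclusion therefore holds whenever $\mu_n\ge\sqrt r\,\lambda_n$ and $\epsilon_n\ge n^{-\beta}$. Since $r_{\rm crit}(\beta)\to0$ as $\beta\downarrow\frac12$, this also covers $0<\beta\le\frac12$ with any $r>0$.

The same argument handles a fixed set of levels, a case stated in [4] with its proof omitted.

**Theorem 3** (cf. [4, Thm. 3]). *Fix levels $0<c_1<\dots<c_M\le1$. The test (3) is consistent if, for some $i$,*

$$
\tfrac12<\beta<\tfrac{1+c_i}2\qquad\text{and}\qquad r>\Big(\sqrt{c_i}-\sqrt{\tfrac{1+c_i}2-\beta}\Big)^2 .
$$

*Proof:* See the Appendix. ∎

### A. Comparison to Related Work

The test, the two consistency statements, and the false alarm bound by Chebyshev's inequality and a union bound are due to [4]. The choice of level and the balance of exponents go back to Donoho and Jin [2, Sec. 1.3], who identified $\min\{4r,1\}$ as the most informative level. We use its value at $r=r_{\rm crit}(\beta)$.

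Earlier proofs of power at this boundary study the exceedance count under the alternative. The proof in [4] finds its mean and variance from Gaussian tail asymptotics, treating $r\ge c$ and $r<c$ separately. It then splits at $\beta=\frac34$ and argues that the estimates are uniform over an interval of levels. The analysis of Higher Criticism in [2, Sec. 2.2] splits at $r=\frac14$ and again at $\beta=3r$.

The most compact treatments we know are those of Arias-Castro and Wang [5, Sec. 2.1] and Arias-Castro and Ying [6, Props. 3 and 5]. They reduce the power of related tests to conditions on tail probabilities, of which (6) is our counterpart. They verify these conditions by tail asymptotics in two regimes, at a level that can be chosen freely.

The present proof removes the following steps:

1) *Moments of the statistic under the alternative.* A pathwise inequality, (8) below, lets us reuse the null estimate.
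2) *Tail asymptotics.* We use only $Q(t)\le e^{-t^2/2}$ and the monotonicity of $\varphi$ on $[0,\infty)$.
3) *Separate estimates for different regimes.* The window does not depend on whether the signal mean is above or below the level. The two branches of (4) enter only in checking one algebraic identity.
4) *Uniformity over levels.* The window is chosen independently of the partition, so rounding the level up to the grid leaves the counted samples unchanged.

The individual devices are familiar. Donoho and Kipnis [7, Sec. 4.1] couple the two hypotheses for the opposite purpose, to show that Higher Criticism is powerless below its boundary. Moryoussef and Kipnis [8, App. G.2] split a count into signal and noise contributions. Abdalla, Paouris and Vershynin [9, Thm. 4.4] bound a count from below by coupling, in an analysis of a multiscale test up to constant factors. Bounding Gaussian mass from below on a unit interval is folklore. What we add is the use of one window of crossings, which lets a single event control both errors at the sharp boundary.

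## IV. Numerical Example

Take $\beta=0.55$ and $r=0.1$, the difficult case simulated in [4], and let $w=0.15\,\lambda_n$. The window holds on average at least $n^{0.4275}/\sqrt{2\pi}$ signal-bearing samples. Every level $c\in[0.2,0.217]$ satisfies (5) for large $n$ and has threshold at most $\sqrt{\mathcal G_n}\,n^{0.4}$. The crossings therefore eventually exceed twice the threshold, whichever of these levels the quantizer contains. This comparison is asymptotic and does not predict performance at moderate sample sizes.

## V. Conclusions

The quantized test of [4] reaches the detection boundary because the signal moves a unit window of noise values across a quantizer level. Once the hypotheses share their noise, concentration of $M_n+1$ binomial variables controls both errors, and what remains is a comparison of two powers of $n$. The same argument covers growing and fixed sets of levels.

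## Appendix

**Proof of Lemma 1:** Let $Z_k\sim\mathcal N(0,1)$ and $B_k\sim\mathrm{Bernoulli}(\epsilon_n)$, $1\le k\le n$, all be independent, and put $Y_k=Z_k+\mu_nB_k$. Then $Z$ is a sample from $\mathsf H_{0,n}$ and $Y$ is a sample from $\mathsf H_{1,n}$. Define

$$
K=\#\{k:\ B_k=1,\ w-1\le Z_k\le w\}.
$$

By (5), each index counted by $K$ has $Z_k\le\sqrt c\,\lambda_n<Y_k$. Since $Y_k\ge Z_k$ for every $k$,

$$
S_n^c(Y)\ge S_n^c(Z)+K.\tag{8}
$$

The variable $K$ is binomial. Its mean $m$ is at least $n\epsilon_n\varphi(w)$, because $\varphi$ decreases on $[w-1,w]$. Markov's inequality for $e^{tZ_1}$ gives $Q(t)\le e^{-t^2/2}$ for $t\ge0$, so $\tau_n^c\le\mathcal G_nn^{(1-c)/2}$. As $c\le1$, condition (6) yields

$$
m\ge4\tau_n^c\qquad\text{and}\qquad m\ge4\mathcal G_n.\tag{9}
$$

A binomial variable with mean $v>0$ has variance at most $v$. By Chebyshev's inequality, it deviates from $v$ by $\sqrt{\mathcal G_nv}$ or more with probability at most $1/\mathcal G_n$. Apply this to $K$ and to the $M_n$ exceedance counts of $Z$. Outside an event $E$ of probability at most $(M_n+1)/\mathcal G_n$, we obtain, using (9),

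$$
|S_n^{c_{i,n}}(Z)|<\tau_n^{c_{i,n}}\ \text{ for all }i,\qquad
K>m-\sqrt{\mathcal G_nm}\ge\frac m2\ge2\tau_n^c .
$$

Thus, outside $E$, we have $\delta_n(Z)=0$. Also (8) gives $S_n^c(Y)>-\tau_n^c+2\tau_n^c=\tau_n^c$, so $\delta_n(Y)=1$.

The error events $\{\delta_n(Z)=1\}$ and $\{\delta_n(Y)=0\}$ therefore both lie in $E$. They are disjoint because $\delta_n(Y)\ge\delta_n(Z)$. This proves (7). ∎

**Proof of Theorem 2:** Put

$$
c_*=\min\{4\beta-2,\,1\},\qquad b=\sqrt{\tfrac{1+c_*}2-\beta}>0 .
$$

Then $\sqrt{r_{\rm crit}(\beta)}=\sqrt{c_*}-b$. Indeed, the right side is $2\sqrt{\beta-\frac12}-\sqrt{\beta-\frac12}$ on the first branch of (4), and $1-\sqrt{1-\beta}$ on the second. Hence $r>r_{\rm crit}(\beta)>0$ gives $b<\sqrt{c_*}<b+\sqrt r$. Fix $u\in(0,b)$ so close to $b$ that

$$
u<\sqrt{c_*}<u+\sqrt r.\tag{10}
$$

Let $c_n$ be the smallest level of the test that is at least $c_*$. It exists because the top level is $1$, and $c_n\to c_*$ because the mesh tends to zero. We apply Lemma 1 with $c=c_n$ and $w=u\lambda_n$, noting that $w\ge1$ and $\mathcal G_n\ge1$ for large $n$.

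After division by $\lambda_n$, condition (5) reads $u\le\sqrt{c_n}<u+\sqrt r-1/\lambda_n$. This holds for large $n$ by (10). Next, $\varphi(w)=n^{-u^2}/\sqrt{2\pi}$ and $c_n\ge c_*$, so

$$
\frac{n\epsilon_n\varphi(w)}{n^{(1-c_n)/2}}\ \ge\ \frac{n^{1-\beta-u^2-(1-c_*)/2}}{\sqrt{2\pi}}\ =\ \frac{n^{b^2-u^2}}{\sqrt{2\pi}} .
$$

Since $u<b$, the right side eventually exceeds $4\mathcal G_n$, which gives (6). Thus (7) holds for all large $n$, and $(M_n+1)/\mathcal G_n\to0$. ∎

**Proof of Theorem 3:** Take $c_*=c_i$ and define $b$ by the same formula. The hypotheses give $0<b<\sqrt{c_*}<b+\sqrt r$. Choose $u\in(0,b)$ satisfying (10), and repeat the verification of (5) and (6) with $c_n=c_*$. ∎

## References

[1] Y. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Mathematical Methods of Statistics*, vol. 6, pp. 47–69, 1997.

[2] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Annals of Statistics*, vol. 32, no. 3, pp. 962–994, 2004.

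[3] Y. I. Ingster, "Adaptive detection of a signal of growing dimension. II," *Mathematical Methods of Statistics*, vol. 11, no. 1, pp. 37–68, 2002.

[4] J. G. Ligo, G. V. Moustakides, and V. V. Veeravalli, "Sparse Gaussian mixture detection: Low complexity, high performance tests via quantization," in *Proc. IEEE International Symposium on Information Theory*, 2017.

[5] E. Arias-Castro and M. Wang, "Distribution-free tests for sparse heterogeneous mixtures," *TEST*, vol. 26, no. 1, pp. 71–94, 2017. Numbering follows arXiv:1308.0346.

[6] E. Arias-Castro and A. Ying, "Detection of sparse mixtures: Higher criticism and scan statistic," arXiv:1802.08715, 2018.

[7] D. L. Donoho and A. Kipnis, "The impossibility region for detecting sparse mixtures using the higher criticism," arXiv:2103.03218, 2021.

[8] G. Moryoussef and A. Kipnis, "Multiclass classification with rare useful features: Fundamental limits and the optimality of diversity pursuit higher criticism thresholding," arXiv:2611.02255, 2026.

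[9] P. Abdalla, G. Paouris, and R. Vershynin, "On the geometry of Gaussian mean shift detection," arXiv:2611.14264, 2026.
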